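# Metric recovery from directed unweighted graphs: the threshold is mean out-degree 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study directed unweighted graphs in which each of $n$ latent points in $\mathbb R^d$, $d\ge2$, links to a random selection of the $\omega(\log n)$ points around it. The sampling density, the radial connection kernel and the location-dependent radius $\varepsilon(x)$ are all unknown. Hashimoto, Sun and Jaakkola recovered the density and metric from such graphs at polynomial degree, and left open how far the degree can be lowered.

We show that the threshold is mean out-degree $1/2$. Above it, a spectral method recovers, up to scale, the density at every vertex of the giant component and the geodesic distance between every two of them. At or below it, no method recovers the distances. The estimator rests on an exact identity: after smoothing, the least-squares ranking of the vertices converges to $-\frac{d+2}{2}\log\varepsilon(x)$ plus a constant, whatever the kernel, the density and the supercritical degree.

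## 1 Introduction

A list of friends or recommended products names a few of the items that resemble a given one. It does not say how close they are, how many equally good candidates were passed over, or how far afield the selection reached. Whether such lists determine the geometry of the items is a basic question for unsupervised learning on networks.

Hashimoto, Sun and Jaakkola [1] formalized it with *isotropic graphs*, in which a vertex at $x$ chooses its out-neighbors by a radial rule at an unknown scale $\varepsilon(x)$. They recovered the density and metric from the stationary distribution of the random walk. Their theorem assumes degree $\omega(n^{2/(d+2)}\log(n)^{d/(d+2)})$ and a conjectured equicontinuity property of that distribution. Their experiments suggested that logarithmic degree could suffice. The co-purchasing networks that motivate the model are sparser still, with a handful of arcs per vertex.

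We give the kernel a sparsity factor and determine the exact degree at which recovery becomes possible. It is mean out-degree $1/2$, where a giant weakly connected component appears.

The usual tools are unavailable at this degree. The graph is locally a tree, so there are no common neighbors to count. For mean out-degree below $1$, the directed walk from a typical vertex reaches a sink in a bounded number of steps. The variable radius adds a further difficulty: a conformal change of coordinates, with the matching change of $\varepsilon$, alters only a vanishing fraction of the arcs.

The missing information lies in the directions of the arcs. Treat $i\to j$ as a vote that $j$ stands one unit above $i$, and fit scores to the votes by least squares. We prove that the resulting hierarchy is $-\frac{d+2}{2}\log\varepsilon$. Sparsity changes both sides of the normal equations at leading order, but by the same explicit factor, so the identity holds all the way to the threshold.

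### 1.1 Relation to prior work

Density estimation from an unweighted directed graph was posed by von Luxburg and Alamgir [2], and the related embedding problem by Terada and von Luxburg [3]. These works, like [1] and the continuum limits for directed graphs in [4, 5], use polynomially growing degree.

When all vertices share one connection rule, latent distances have been recovered from graph distances at polylogarithmic degree [6], on spheres at logarithmic degree [7], and on Riemannian manifolds at degree $\sqrt n\,\mathrm{polylog}(n)$ [8]. Those results include rates, which ours do not, but they have no unknown local scale. Armstrong and Venkatraman [9] prove spectral convergence at bounded degree for the fixed-radius graph on a homogeneous Poisson process, with an implicitly defined effective coefficient. Our coefficient varies in space, and the estimator needs its explicit form. We know of no earlier recovery theorem at bounded degree with an unknown variable radius.

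Least-squares ranking is classical and appears as HodgeRank [10] and SpringRank [11]. The latter paper relates it to a first-order perturbation of a stationary distribution. That local asymmetry reflects the gradient of the log density is observed in [2, 12].

The percolation threshold of spread-out graphs goes back to Penrose [13]. Our proofs use a thinning argument from Chen, Peres and Pete [14], a stability property of the giant component like that of Bollobás, Janson and Riordan [15], and the oscillating test functions of Murat and Tartar [16]. Our conductivity formula comes from the dimension count behind the expected degree of the wired spanning forest [17].

## 2 Main results and proof outline

### 2.1 Problem setup

Let $x_1,\dots,x_n$ be independent with density $p$ on $D\subset\mathbb R^d$. Given the points, the graph $G_n$ contains each arc $i\to j$, $i\ne j$, independently with probability $q(x_i,x_j)$, where
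$$q(x,y)=\rho_n\,h\!\left(\frac{|x-y|}{g_n\,\varepsilon(x)}\right).$$
Taking $\rho_n=1$ gives the isotropic graphs of [1] with prescribed radii. We write $(\star)$ for the following conditions.

- We have $d\ge2$, and $D$ is bounded, open and connected, with smooth boundary.
- The density $p$ is positive and continuous on $\overline D$. The scale $\varepsilon$ is positive and $C^1$ near $\overline D$.
- The kernel $h:[0,\infty)\to[0,1]$ has bounded variation, vanishes on $(1,\infty)$, and has positive integral.
- With $K_n=ng_n^d$, we have $K_n/\log n\to\infty$, and $g_n\le n^{-c}$ for some $c>0$.
- The factors $\rho_n\in(0,1]$ satisfy $\rho_nK_n\to k\in(0,\infty)$.

Balls, annuli and truncated Gaussians are all allowed. Each vertex has of order $K_n$ candidate neighbors. Its limiting mean out-degree and mean total degree are
$$\kappa(x)=k\,p(x)\,\varepsilon(x)^d\int h(|z|)\,dz,\qquad \lambda(x)=2\kappa(x).$$

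Let $d_D$ be the geodesic distance in $D$, which is Euclidean distance when $D$ is convex. The task is to estimate $p(x_i)$ and $d_D(x_i,x_j)$, up to global factors, from $G_n$ and $d$.

### 2.2 Statement of results

Let $\mathcal C$ be the largest weakly connected component, and let $\deg_i$ count the arcs at $i$ in both directions. The *ranking* $\hat u$ minimizes
$$\sum_{i\to j\text{ in }\mathcal C}(u_j-u_i-1)^2\qquad\text{subject to}\qquad\sum_{i\in\mathcal C}\deg_iu_i=0 .$$
We smooth it with a low-pass filter. Let $\mathsf L$ be the random walk Laplacian of $\mathcal C$ with directions erased, divided by its smallest positive eigenvalue. Put
$$S_t=F_t(\mathsf L),\qquad F_t(\mu)=(e^{-t\mu}-e^{-1/t})_+ .$$

Limits are in probability and are taken in the order listed. Thus "$X\to0$ as $n\to\infty$, $t\to0$" means $\lim_{t\to0}\limsup_nP(|X|>\eta)=0$ for every $\eta>0$.

**Theorem 2.1 (Ranking).** *Assume $(\star)$ and $\min_{\overline D}\kappa>1/2$. For a suitable constant $c_*$, the function $u_*=c_*-\frac{d+2}{2}\log\varepsilon$ satisfies*
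$$\max_{i\in\mathcal C}\,\bigl|(S_t\hat u)_i-u_*(x_i)\bigr|\to0\qquad\text{as }n\to\infty,\ t\to0 .$$

For $\lambda>1$, let $\xi\in(0,1)$ solve $\xi=e^{-\lambda(1-\xi)}$, and define
$$\alpha(\lambda)=\lambda(1-\xi^2),\qquad \beta(\lambda)=\tfrac12\lambda(1-\xi^2)-(1-\xi),\qquad \Lambda(\lambda)=\lambda(1+\xi).$$
With $y=-\log\xi$ we have $\Lambda=y\coth(y/2)$. So $\Lambda$ increases from $2$ to $\infty$, and $\beta=(1-\xi)(\Lambda/2-1)>0$. Our estimates of scale, degree and density are
$$\hat\varepsilon_i=\exp\Bigl(-\frac{2(S_t\hat u)_i}{d+2}\Bigr),\qquad \hat\lambda_i=\Lambda^{-1}\Bigl(\frac1{(S_t\deg^{-1})_i}\Bigr),\qquad \hat p_i=\hat\lambda_i\,\hat\varepsilon_i^{-d},$$
with $\hat\lambda_i=2$ where the formula is undefined.

To estimate distances, regard each arc $i\to j$ as an undirected edge of conductance $1/(\beta(\hat\lambda_i)\hat\varepsilon_i^2\hat p_i)$. Give vertex $i$ mass $\deg_i/(\alpha(\hat\lambda_i)\hat p_i)$. Normalize the total mass and the spectral gap to $1$, let $\hat H_\tau$ be the heat kernel relative to the masses, and set
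$$\hat d_{ij}=\bigl(-4\tau\log\hat H_\tau(i,j)\bigr)_+^{1/2}.$$

**Theorem 2.2 (Recovery).** *Assume $(\star)$ and $\min_{\overline D}\kappa>1/2$. Let $\mu_D$ be the first positive Neumann eigenvalue of $D$. As $n\to\infty$, $t\to0$, $\tau\to0$,*
$$\max_{i,j\in\mathcal C}\Bigl|\frac{\hat p_i}{\hat p_j}-\frac{p(x_i)}{p(x_j)}\Bigr|\to0\qquad\text{and}\qquad \max_{i,j\in\mathcal C}\bigl|\hat d_{ij}-\sqrt{\mu_D}\,d_D(x_i,x_j)\bigr|\to0 .$$

Neither the degree condition nor the restriction to $\mathcal C$ can be dropped.

**Theorem 2.3 (Impossibility).** *Assume $(\star)$ and let $\eta_n\to0$. Let $\tilde d_{ij}$ be any estimator based on $G_n$, even one that knows all parameters of the model. The expected number of pairs with $\kappa(x_i)\le1/2$ and $|\tilde d_{ij}-d_D(x_i,x_j)|\le\eta_n$ is $o(n^2)$. If $\min\kappa>1/2$, the same holds with "$i\notin\mathcal C$" in place of "$\kappa(x_i)\le1/2$".*

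Growing degrees, including the case $\rho_n=1$, reduce to bounded degrees.

**Corollary 2.4.** *Assume $(\star)$ with $k=\infty$, and let $|E|$ be the number of arcs. Keep each arc independently with probability $2^{-l}$, where $l=\lfloor\log_2(|E|/(Nn))\rfloor$ and $N$ is a sufficiently large constant. Then Theorem 2.2 holds for the thinned graph. If also $\rho_nK_n/\log n\to\infty$, its conclusion extends to all $n$ vertices by copying estimates from neighbors.*

**Remark.** The estimators run in polynomial time, and a diagonal choice of $t_n,\tau_n\to0$ makes them consistent. We prove no rate, and how slowly these parameters must decrease may depend on the model. Unlike [1], we do not allow the radii to depend on the sample.

### 2.3 Outline of approach

Define
$$\mathcal E_n(u)=\frac1{ng_n^2}\sum_{i\to j\text{ in }\mathcal C}(u_j-u_i)^2,\qquad \ell_n(u)=\frac1{ng_n^2}\sum_{i\to j\text{ in }\mathcal C}(u_j-u_i).$$
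We use the same symbol for a quadratic form and its bilinear form. The ranking then solves $\mathcal E_n(\hat u,\cdot)=\ell_n$. Put $s_h=\int h(|z|)z_1^2\,dz\big/\int h(|z|)\,dz$. The proof has four steps.

1. A function of bounded energy on $\mathcal C$ is close to a function of position (Proposition 3.5).
2. The form $\mathcal E_n$ converges spectrally to $\mathcal E(f)=s_h\int_D\beta(\lambda)\,\varepsilon^2p\,|\nabla f|^2dx$ (Theorem 4.3).
3. On eigenfunctions, $\ell_n$ converges to $\mathcal E(u_*,\cdot)$ (Proposition 5.1).
4. Reweighting produces the Neumann Laplacian of $D$, whose heat kernel gives distances (Section 6).

Replacing the graph by its expectation would give $\kappa$ in place of $\beta$ in both steps 2 and 3. The true coefficient $\beta$ is the number of independent cycles per vertex.

## 3 A Poincaré inequality on the giant component

In Sections 3–5 we assume $\min\kappa>1/2$ and take $n$ large. We drop the index from $g,K,\rho$ and rescale $g$ so that $\varepsilon\le1$. Arcs then have length at most $g$. Note that $ng^2\ge K\to\infty$.

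Constants $c,C>0$ do not depend on $n$. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$. A failure probability $e^{-cK}$ is of this kind.

Bounded variation gives $h\ge c$ on some interval $[r_0,r_1]\subset(0,1)$, and
$$\int\sup_{|r-|z||\le s}|h(r)-h(|z|)|\,dz\le Cs\qquad(0<s\le1).\tag{1}$$

The *cells* are the Voronoi cells in $D$ of a maximal $c_1g$-separated subset of $D$. Here $c_1\le1/2$ is so small that every $x\in D$ has a cell on which $q(x,\cdot)\ge c\rho$. Cells have diameter at most $g$ and volume $\asymp g^d$. For a cell $Q$ with center $x_Q$, put $Q^+=D\cap B(x_Q,5g)$. We identify vertices with their positions and write $Q(i)$ for the cell containing $i$.

In this section, $G$ is the simple undirected graph underlying $G_n$. Given the positions, its edges are independent, with probabilities $P_{ij}\le C/K$. The graph $G^\gamma$ is obtained by deleting each edge independently with probability $\gamma$.

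### 3.1 Exploring components

A *region* is either $D$ or a set $\Omega_Q=D\cap B(x_Q,Mg)$, where the constant $M\ge M_0$ will be chosen in Lemma 3.4. Since $\partial D$ is asymptotically flat at scale $g$, each $\Omega_Q$ is star-shaped with respect to a ball of radius $Mg/4$. Thus every region $\Omega$ is connected, and every $x\in\Omega$ has a unit vector $\mathbf n$ with
$$B(x+s\mathbf n,s/8)\subset\Omega\qquad(0<s\le M_0g/8).\tag{2}$$
Let $\mathsf Tf(x)=n\int_\Omega(q(x,y)+q(y,x))f(y)p(y)\,dy$.

**Lemma 3.1.** *For suitable $M_0$, every region carries a function $\varphi$ with $1\le\varphi\le C$ and $\mathsf T\varphi\ge\varphi+1$. The constant $C$ does not depend on $M$.*

*Proof.* Let $b(z)=(1-|z|^2/(M_1g)^2)_+^2$. This function is subharmonic for $|z|>M_1g\sqrt{d/(d+2)}$. On a slightly larger ball it is bounded below and $C/(M_1g)$-Lipschitz. Its convolution with any radial probability density on $B(0,g)$ is therefore at least $(1-C/M_1)b$. Fix a large $M_1$ with $\lambda'=(1-C/M_1)\min\lambda>1$.

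Suppose $B(y,(M_1+1)g)\subset\Omega$, and put $b_y=b(\cdot-y)$. On the support of $b_y$, the operator $\mathsf T$ is $\lambda(y)$ times such a convolution, up to an error $o(1)$ in sup norm, by (1). Hence $\mathsf T^lb_y\ge(\lambda')^lb_y-o(1)$ for each fixed $l$.

From any $x\in\Omega$, take $l_0$ steps of length $g\varepsilon(x)(r_0+r_1)/2$ along $\mathbf n$. For a large constant $l_0$ and $M_0=8l_0$, property (2) shows that we reach a point $y$ as above. The steps may be perturbed within balls of radius $cg$, so $\mathsf T^{l_0}b_y(x)\ge c$. It follows that $\mathsf T^{l_1}1\ge2$ on $\Omega$ for some constant $l_1$. Take $\varphi=\sum_{l<l_1}\mathsf T^l1$. ∎

Bernstein's inequality gives two facts with overwhelming probability. First, each of the polynomially many deterministic sets of volume $\asymp g^d$ used below contains $\asymp K$ points. Second,
$$\sum_{j\in\Omega,\,j\neq i}P_{ij}\varphi(x_j)\ge\varphi(x_i)+\tfrac12$$
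for all regions $\Omega$ and all $i\in\Omega$. The next three lemmas are conditional on such positions.

Call a vertex set *thin* if it has at most $\eta_0K$ vertices in each cell.

**Lemma 3.2.** *There are $\eta_0,\gamma_0,c>0$, independent of $M$, with the following property. Let $A$ be a set of vertices in a region $\Omega$, and let $0\le\gamma\le\gamma_0$. The probability that the union of the components of $G^\gamma[\Omega]$ meeting $A$ is thin and has exactly $s$ vertices is at most $e^{-cs}$.*

*Proof.* Start with $A$ discovered. Process discovered vertices one at a time, revealing their edges to undiscovered vertices. Let $Y$ be the total $\varphi$-weight of the discovered but unprocessed vertices.

While the discovered set is thin, an increment of $Y$ has conditional mean at least $\frac12-C\eta_0-C\gamma_0\ge\frac14$. It is bounded below by $-C$ and has second moment at most $C$. So its conditional Laplace transform at a small $a>0$ is at most $e^{-c}$.

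On the stated event, the discovered set stays thin and $Y=0$ after $s$ steps. Apply Markov's inequality to $e^{-aY}$. ∎

### 3.2 Expansion of small and large sets

Write $\partial S$ for the edge boundary of $S$ in $G$. Let $b_i$ be the largest size of a thin connected set $S\ni i$ with $|\partial S|\le\delta_0|S|$, and put $b_i=1$ if there is none.

**Lemma 3.3.** *For small $\delta_0>0$, we have $P(b_i\ge s)\le Ce^{-cs}$.*

*Proof.* If such a set of size $s$ exists, it is the component of $i$ in $G^\gamma$ with conditional probability at least $(1-\gamma)^s\gamma^{\delta_0s}$. Choose $\gamma$, and then $\delta_0$, so that this exceeds $e^{-cs/2}$, with $c$ from Lemma 3.2. That lemma bounds the probability that the set exists by $e^{-cs/2}$. Sum over sizes. ∎

Let $\mathcal W_R$ be the set of vertices whose component in $G$ has at least $R$ vertices.

**Lemma 3.4.** *There is $c_0>0$ such that, for each $\eta\in(0,\eta_0/2]$ and suitable $R,M,\delta>0$, the following hold for all cells with overwhelming probability.*

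*(a) $|\mathcal W_R\cap Q|\ge c_0K$.*

*(b) Two disjoint subsets of $\mathcal W_R\cap Q^+$, each of size at least $\eta K$, cannot be separated in $G[\Omega_Q]$ by deleting at most $\delta K$ edges.*

*Proof.* (a) Divide at least half the vertices of $Q$ into groups of size $N=\lfloor c'K/R\rfloor$, with $c'\le\eta_0$ small. Suppose a group has $\lceil(1-\theta)N\rceil$ vertices outside $\mathcal W_R$, where $\theta<1/2$. Their components form a thin set of size at least $N/2$.

By Lemma 3.2, this has probability at most $\binom N{\lfloor\theta N\rfloor}Ce^{-cN/2}$. That is exponentially small in $N$ for a small $\theta$ independent of $R$, which proves (a).

(b) Write $\Omega=\Omega_Q$ and couple $G^{2\gamma}\subset G^\gamma\subset G$. Call a component of $G^{2\gamma}[\Omega]$ *medium* if its size lies in $[R,\eta_0K/2]$, and *large* if it is bigger. We first show that each of two events has probability at most $e^{-cK}$.

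*Event I: medium components contain at least $\eta K/4$ vertices of $Q^+$.* Then some union of medium components meeting $Q^+$ has size in $[\eta K/4,\eta_0K]$. It is thin and is generated by at most $\eta_0K/R$ vertices of $Q^+$. There are at most $\exp(CK\log R/R)$ generating sets, so Lemma 3.2 gives the bound for large $R$.

Fix such an $R$. Then fix $M=\max(M_0,R+5)$ and $\gamma=\min(\gamma_0/2,1/(64R))$.

*Event II: two large components are not connected in $G^\gamma[\Omega]$.* Partition $\Omega$ into boundedly many pieces of volume $\asymp g^d$ and diameter a small multiple of $g$. Link two pieces if $P_{ij}\ge c/K$ for all pairs of points between them. By (2), two touching pieces are linked to a common third, so the graph of links is connected.

Given $G^{2\gamma}$, absent edges appear in $G^\gamma$ independently with probability at least $\gamma P_{ij}$. Except with probability $e^{-cK}$, a set of $\asymp K$ vertices in one piece therefore has $\asymp K$ neighbors in a linked piece, and is adjacent to any prescribed set of $\asymp K$ vertices there. There are boundedly many large components, and each has $\asymp K$ vertices in some piece. Following paths of links connects them all, except with probability $e^{-cK}$.

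Now suppose (b) fails for sets $A_1,A_2$ and a cut $F$. With conditional probability at least $\gamma^{\delta K}$, no edge of $F$ survives in $G^\gamma$. Condition on this as well.

Every vertex of $A_1\cup A_2$ lies in an $R$-vertex subtree of $G[\Omega]$. Deleting one edge destroys this property for fewer than $2R$ vertices. If $2R\delta\le\eta/4$, then at least $3\eta K/4$ vertices of each set have such a subtree avoiding $F$.

Each of these subtrees loses an edge in $G^{2\gamma}$ with probability at most $1/32$. By Markov's inequality, with probability at least $1/2$ both sets keep $\eta K/2$ vertices in medium or large components. Then Event I or Event II occurs. Hence (b) fails with probability at most $4\gamma^{-\delta K}e^{-cK}$. Since $c$ does not depend on $\delta$, a small $\delta$ finishes the proof. ∎

Fix $\eta=\min(\eta_0/2,c_0/4)$. By Lemma 3.4, one component of $G$ contains all but fewer than $\eta K$ vertices of $\mathcal W_R\cap Q^+$. It has at least $3\eta K$ vertices in every cell inside $Q^+$. It is therefore the same component for touching cells, and so for all cells. Every other component is thin, so a vertex $i$ outside this component has component size at most $b_i$.

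With overwhelming probability, also $b_i,\deg_i\le\log^2n$ for all $i$, and each cell meets at most $CK$ arcs. The distinguished component is then $\mathcal C$, and it is not thin. We call the intersection of all these events the *good event*.

### 3.3 Coarse graining

For $u:\mathcal C\to\mathbb R$, put $\|u\|_n^2=\frac1n\sum_{i\in\mathcal C}\deg_iu_i^2$. Let $u^\circ$ be the function equal on each cell $Q$ to the lower median $u^\circ_Q$ of $u$ on $\mathcal C\cap Q$.

Let $\bar u=\sum_Qu^\circ_Q\zeta_Q$, where $(\zeta_Q)$ is a partition of unity on $D$ with $\zeta_Q$ supported in $B(x_Q,2g)$ and $|\nabla\zeta_Q|\le C/g$. Finally, put
$$\omega_Q(u)^2=\frac1K\sum_{i\to j\text{ in }\mathcal C\cap\Omega_Q}(u_j-u_i)^2,\qquad Z^4=\frac1n\sum_i(b_i+\deg_i)^8 .$$
Then $g^d\sum_Q\omega_Q^2\le Cg^2\mathcal E_n(u)$, and $EZ^4\le C$ by Lemma 3.3.

**Proposition 3.5.** *On the good event, every $u$ satisfies $|u^\circ_Q-u^\circ_{Q'}|\le C\omega_Q$ for $Q'\subset Q^+$, and*
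$$\|\nabla\bar u\|_{L^2}+g^{-1}\|\bar u-u^\circ\|_{L^2}\le C\mathcal E_n(u)^{1/2},\qquad\|u^\circ\|_{L^2}\le C\|u\|_n,\tag{3}$$
$$\|u-u^\circ\|_n\le Cg(\log n)^4\,\mathcal E_n(u)^{1/2},\tag{4}$$
$$\Bigl(\frac1n\sum_{i\in\mathcal C}|u_i-u^\circ(x_i)|^{4/3}\Bigr)^{3/4}\le CZg\,\mathcal E_n(u)^{1/2}.\tag{5}$$

*Proof.* Suppose at least $\eta K$ vertices of $\mathcal C\cap Q^+$ have $u\ge u^\circ_Q+s$. By Lemma 3.4(b), each intermediate level is crossed by more than $\delta K$ edges in $\Omega_Q$. Integrating over levels and using Cauchy–Schwarz gives $s\delta K\le CK\omega_Q$.

Thus fewer than $\eta K$ vertices of $\mathcal C\cap Q^+$ lie above $u^\circ_Q+C_1\omega_Q$. Likewise, fewer than $\eta K$ lie below $u^\circ_Q-C_1\omega_Q$. This proves the first claim. It implies $|\bar u-u^\circ|+g|\nabla\bar u|\le C\omega_Q$ on $Q$, which gives the first part of (3). The second part holds because each median is taken over at least $3\eta K$ vertices.

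The excess $\tilde u_i=(|u_i-u^\circ(x_i)|-C_1\omega_{Q(i)})_+$ has thin support. Since each cell meets at most $CK$ arcs, $\mathcal E_n(\tilde u)\le C\mathcal E_n(u)$, and it suffices to prove (4) and (5) with $\tilde u$ in place of $u-u^\circ$.

Every thin connected $S\subset\mathcal C$ satisfies
$$\sum_{i\in S}1/b_i\le|\partial S|/\delta_0.$$
Indeed, either $|\partial S|>\delta_0|S|$, or $b_i\ge|S|$ on $S$ while $|\partial S|\ge1$. Apply this to the components of the level sets of $\tilde u^a$. With $\langle\cdot\rangle=\frac1n\sum_{\mathcal C}$, we obtain
$$\langle\tilde u^a/b\rangle\le Cg\,\mathcal E_n(u)^{1/2}\,\langle\deg\cdot\tilde u^{2a-2}\rangle^{1/2},\qquad a\in\{\tfrac32,2\}.$$
The case $a=2$ gives (4). The case $a=3/2$ gives (5), by the Hölder inequalities
$$\langle\deg\cdot\tilde u\rangle\le\langle\tilde u^{3/2}/b\rangle^{2/3}\langle b^2\deg^3\rangle^{1/3},\qquad\langle\tilde u^{4/3}\rangle\le\langle\tilde u^{3/2}/b\rangle^{8/9}\langle b^8\rangle^{1/9}.\qquad∎$$

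## 4 Convergence of the graph Laplacian

### 4.1 Local structure

Give the arc $e=(i\to j)$ the mark $z_e=(x_j-x_i)/g$, and write $x_e=x_i$. Let $T_x$ be a Poisson Galton–Watson tree of mean $\lambda(x)$, with root $o$. Orient its edges by fair coins and give them independent marks with density proportional to $h(|z|/\varepsilon(x))$. The marks are centered, with covariance $s_h\varepsilon(x)^2I$. The tree is finite with probability $\xi$.

A vertex or arc function is *local* if it depends on a graph neighborhood of fixed radius and the positions in it, and is bounded by a polynomial in the size of that neighborhood. These sizes have bounded moments, by counting subtrees. We use three standard facts.

**(L1)** Given $x_1=x$, the marked radius-$R$ neighborhood of vertex $1$ is within $o(1)$ in total variation of that of $o$ in $T_x$. This is uniform over $x$ at distance more than $(R+2)g$ from $\partial D$. If we also fix $x_2=x+gz$, $|z|\le1$, and force an arc $1\to2$, the limit is two independent copies of $T_x$ joined by an arc with mark $z$.

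Indeed, by (1), the intensities of in-arcs and out-arcs at each explored vertex converge in $L^1(dz)$ to $kp(x)h(|z|/\varepsilon(x))$. A cycle appears with probability $O(1/K)$.

**(L2)** If $F$ is local and $A$ is a union of cells, then $\operatorname{Var}\sum_{i:x_i\in A}F_i\le Cn|A|$.

This is the Efron–Stein inequality, with one block for each vertex, containing its position and the uniform variables deciding its arcs to and from earlier vertices. Resampling a block changes the sum only if the old or new position is within $Cg$ of $A$. In that case the change has bounded second moment.

**(L3)** If $F$ is a local function of the marked graph and $\psi$ is continuous, then
$$\frac1n\sum_i\psi(x_i)F_i\to\int\psi(x)\,E[F(T_x)]\,p(x)\,dx$$
in probability. Restricting the sum to $\mathcal C$ inserts the indicator that $T_x$ is infinite. For sums over arcs, use the arc-rooted tree and an extra factor $\kappa(x)$.

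This follows from (L1) and (L2). For the restriction, Lemma 3.3 shows that the expected fraction of vertices outside $\mathcal C$ in components of size at least $R$ is at most $Ce^{-cR}+o(1)$. In particular,
$$\frac1n\sum_{i\in\mathcal C}\delta_{x_i}\to(1-\xi)p\,dx,\qquad\frac1n\sum_{i\in\mathcal C}\deg_i\delta_{x_i}\to\alpha(\lambda)p\,dx.\tag{6}$$

### 4.2 The effective conductivity

Let $\mathsf B$ be the incidence operator, $(\mathsf Bu)_{i\to j}=u_j-u_i$. Call an arc *suppressed* if it has an endpoint of degree above $m$. Let $\mathsf B_m$ be $\mathsf B$ with the rows of suppressed arcs set to zero, so that $\|\mathsf B_m\|^2\le2m$. Define
$$\Pi=\Bigl(I-\frac{\mathsf B_m\mathsf B_m^{\top}}{2m}\Bigr)^{2m^2},\qquad\mathsf X=\frac{\mathsf B_m^{\top}}{2m}\sum_{l=0}^{2m^2-1}\Bigl(I-\frac{\mathsf B_m\mathsf B_m^{\top}}{2m}\Bigr)^l .$$
The spectral theorem gives
$$I-\Pi=\mathsf B_m\mathsf X,\qquad0\le\Pi\le I,\qquad\|\mathsf B_m^{\top}\Pi\|^2\le1/m,\qquad\|\mathsf X\|^2\le m.\tag{7}$$
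Set $J=\Pi z$ and $\chi=\mathsf Xz$, coordinatewise. Both are local and bounded by a constant $C_m$. The field $J$ approximates the divergence-free part of $z$. Reversing an arc changes the sign of $J$ on that arc and nowhere else.

**Lemma 4.1.** *On $T_x$, rooted at $o$ or at an arc $e$, the following hold.*

*(a) We have $E[J_e\mid z_e]=\sigma_mz_e$, $\;E[|J_e|^2\mid z_e]\le1$ and $E[J_eJ_e^{\top}]=\sigma_m's_h\varepsilon^2I$. Both $\sigma_m$ and $\sigma'_m$ lie in $[0,1]$ and tend to $\beta(\lambda)/\kappa$ as $m\to\infty$.*

*(b) The quantities $E|(\mathsf B^{\top}J)_o|^4$, $\;E|z_e-(\mathsf B\chi)_e-J_e|^2$ and $E[|J_e|^2;\ \text{the tree is finite}]$ tend to $0$, boundedly in $x$.*

*Proof.* The operators depend only on the oriented tree. Given that tree, the marks are independent, centered and bounded by $1$. This gives the formulas in (a), with $\sigma_m=E\Pi_{ee}$ and $\sigma'_m=E(\Pi^2)_{ee}$.

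Define $\tilde\Pi$ like $\Pi$, with $\mathsf B_m^{\top}\mathsf B_m$ in place of $\mathsf B_m\mathsf B_m^{\top}$. On a finite graph these two products have the same nonzero spectrum. So $\operatorname{tr}\Pi^a-\operatorname{tr}\tilde\Pi^a$ is the number of edges minus the number of vertices, for $a=1,2$. Apply this to Erdős–Rényi graphs of mean degree $\lambda$, which converge locally to the same tree. We get
$$\kappa\,E(\Pi^a)_{ee}=\kappa-1+E(\tilde\Pi^a)_{oo}.$$

On a finite tree $T$, we have $(\tilde\Pi^a)_{oo}\to1/|T|$. On an infinite tree the limit is $0$. To see this, note that
$$(\tilde\Pi^a)_{oo}\le(I+m\mathsf B_m^{\top}\mathsf B_m)^{-1}_{oo}=\sup_f\bigl(2f_o-\|f\|^2-m\|\mathsf B_mf\|^2\bigr).$$
Keeping only the terms in a finite subtree $T'\ni o$ bounds the upper limit by $1/|T'|$.

A finite tree has one more vertex than it has edges. Per vertex of the graph, finite trees account for $\xi$ vertices and $\kappa\xi^2$ edges. Hence $E[1/|T|]=\xi-\kappa\xi^2$, and
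$$\kappa\,E(\Pi^a)_{ee}\to\kappa-1+\xi-\kappa\xi^2=\beta(\lambda).$$

For (b), Khintchine's inequality and (7) give $E|(\mathsf B_m^{\top}J)_o|^4\le C/m^2$. Suppressed arcs have $J_e=z_e$, and their contribution vanishes by dominated convergence.

The field $z-\mathsf B\chi-J$ vanishes off the suppressed arcs. On them, its conditional second moment is at most $4m$, and an arc is suppressed with probability $o(1/m)$.

Finally, $\mathsf B\mathsf B^{\top}$ is invertible on a finite tree, so $\Pi\to0$ there. ∎

For continuous $w>0$, let $\mathcal E_n^w$ and $\mathcal E^w$ be the forms of Section 2.3 with the weights $w(x_e)$ and $w(x)$ inserted. For $f\in C^\infty(\mathbb R^d)$, define the corrected function
$$f_i^m=f(x_i)-g\nabla f(x_i)\cdot\chi_i .$$
Write $X\approx Y$ if $X-Y\to0$ as $n\to\infty$, $m\to\infty$.

**Proposition 4.2.** *We have*
$$\frac1n\sum_e\bigl|g^{-1}(\mathsf Bf^m)_e1_{e\in\mathcal C}-\nabla f(x_e)\cdot J_e\bigr|^2\approx0,\qquad\mathcal E_n^w(f^m)\approx\mathcal E^w(f),\tag{8}$$
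$$\sup_{\mathcal E_n(u)\le1}\bigl|\mathcal E_n^w(f^m,u)-\mathcal E^w(f,\bar u)\bigr|\approx0.\tag{9}$$

*Proof.* Taylor expansion gives $g^{-1}(\mathsf Bf^m)_e=\nabla f(x_e)\cdot(z-\mathsf B\chi)_e+O(C_mg)$. So (8) follows from (L3) and Lemma 4.1.

For (9), put $V=w\nabla f$ and extend $u$ by $u^\circ$ outside $\mathcal C$. The extension has bounded energy over all arcs, by Proposition 3.5. By (8), uniformly in $u$,
$$\mathcal E_n^w(f^m,u)\approx\frac1{ng}\sum_e(\mathsf Bu)_e\,V(x_e)\cdot J_e .$$
By summation by parts and (5), the contribution of $u-u^\circ$ is at most
$$CZ\Bigl(\frac1n\sum_i|(\mathsf B^{\top}(V\cdot J))_i|^4\Bigr)^{1/4}\approx0.$$
Here we used the continuity of $V$, (L3) and Lemma 4.1(b).

The contribution of $u^\circ$ is $g^{d-1}\sum_{Q,Q'}(u^\circ_{Q'}-u^\circ_Q)N_{QQ'}$, where $N_{QQ'}$ is $K^{-1}$ times the sum of $V(x_e)\cdot J_e$ over arcs from $Q$ to $Q'$. By (L2), $\operatorname{Var}N_{QQ'}\le C_m/K$. For $Q$ farther than $C_mg$ from $\partial D$, (L1) gives
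$$EN_{QQ'}=g^{-d}\iint1_Q(x)1_{Q'}(x+gz)\Psi(x,z)\,dz\,dx+o(1),$$
where $\Psi(x,z)=k\,\sigma_m(x)\,p(x)^2\,h(|z|/\varepsilon(x))\,V(x)\cdot z$ for $x\in D$, and $\Psi=0$ otherwise.

Let $D_n$ be the union of these cells. The remaining cells have total volume $o(1)$ and $|N_{QQ'}|\le C_m$. By Cauchy–Schwarz and Proposition 3.5, the contribution equals
$$\frac1g\int_{D_n}\int\bigl(u^\circ(x+gz)-u^\circ(x)\bigr)\Psi(x,z)\,dz\,dx+o_P(1),$$
uniformly in $u$.

The translates $(1_{D_n}\Psi)(x-sgz,z)$ converge to $\Psi$ in $L^2$, uniformly in $s\in[0,1]$. By (3), we may therefore replace $u^\circ$ by $\bar u$, and then the difference quotient by $\nabla\bar u(x)\cdot z$. The result is $\int\sigma_m\kappa s_h\varepsilon^2p\,V\cdot\nabla\bar u\,dx$. Since $\sigma_m\kappa\to\beta(\lambda)$ in $L^2(D)$, this proves (9). ∎

### 4.3 Uniform spectral convergence

Let $w,v$ be positive continuous functions on $\overline D$. Let $w_i,v_i$ be random weights with
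$$\max_{i\in\mathcal C}\bigl(|w_i-w(x_i)|+|v_i-v(x_i)|\bigr)\to0$$
in probability. Let $\Delta_n\ge0$ be the operator of $\mathcal E_n$, with weight $w_i$ on each arc $i\to j$, relative to the masses $v_i\deg_i/n$. Let $\Delta\ge0$ be the operator of $\mathcal E^w$ on $H^1(D)$, relative to $v\alpha(\lambda)p\,dx$. Their eigenvalues are $\mu_{n,l}$ and $\mu_l$ for $l\ge0$, in increasing order.

**Theorem 4.3.** *In probability, $\mu_{n,l}\to\mu_l$ for each $l$. For continuous $F$ with $|F(\mu)|\le Ce^{-c\mu}$, the kernels satisfy*
$$\max_{i,j\in\mathcal C}|F(\Delta_n)(i,j)-F(\Delta)(x_i,x_j)|\to0.$$
*The same holds for $\Delta_n/\mu_{n,1}$ and $\Delta/\mu_1$.*

*Proof.* **Heat kernel bound.** Choose $r>2$ so close to $2$ that $H^1(D)\subset L^r(D)$ and $n^{1/2-1/r}g\log^4n\to0$. Vertices have mass at least $c/n$, and cells have volume at least $c/n$. So passing from $L^2$ to $L^r$ costs at most $Cn^{1/2-1/r}$, both for $u-u^\circ$ and for the cellwise bound $C\omega_Q$ on $|u^\circ-\bar u|$.

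Each cell has mass at most $Cg^d$. Thus (3) and (4) give, on the good event,
$$\|u\|_{L^r(\mathcal C)}^2\le C\bigl(\mathcal E_n(u)+\|u\|_n^2\bigr).$$
For any Dirichlet form, such an inequality bounds the heat kernel by $C's^{-A}$ for $0<s\le1$, where $A=r/(r-2)$ and $C'$ depends only on $C$ and $r$. This is Varopoulos's theorem [18, §2.4]. For orthonormal eigenfunctions $\phi_{n,l}$, it says
$$\sum_le^{-s\mu_{n,l}}\phi_{n,l}(i)^2\le Cs^{-A}.\tag{10}$$
In particular, below any fixed level there are boundedly many eigenvalues, and their eigenfunctions are uniformly bounded.

**Convergence in $L^2$.** Let $m=m_n\to\infty$ slowly. Any subsequence has a further subsequence along which the weights converge, and (6), (8) and (9) hold, almost surely for a countable dense family of $f$. Fix such an outcome.

Suppose $\mathcal E_n(u_n)+\|u_n\|_n^2$ is bounded. By (3), a subsequence of $\bar u_n$ converges to some $f_0$, weakly in $H^1$ and strongly in $L^2$. By (3) and (4), $\limsup\|u_n-\psi\|_n\le C\|f_0-\psi\|_{L^2}$ for every continuous $\psi$. With (6), this shows that inner products of such sequences converge.

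The inequality $\mathcal E^w_n(u_n)\ge2\mathcal E^w_n(f^m,u_n)-\mathcal E^w_n(f^m)$ and Proposition 4.2 give $\liminf\mathcal E_n^w(u_n)\ge\mathcal E^w(f_0)$, on letting $f\to f_0$ in $H^1$.

The map $f\mapsto f^m$ is linear, so (8) and the min–max principle give $\limsup\mu_{n,l}\le\mu_l$. Subsequential limits $\phi_l$ of the $\phi_{n,l}$ are orthonormal and satisfy $\mathcal E^w(\phi_l)\le\liminf\mu_{n,l}$. By induction on $l$, they are eigenfunctions and $\mu_{n,l}\to\mu_l$. They are continuous on $\overline D$ by De Giorgi–Nash regularity for the Neumann problem.

**Uniformity.** Let $X_s$ be the position of the chain generated by $-\Delta_n$. It makes jumps of length at most $g$ at rate at most $Cg^{-2}$. In stationarity, $X_s-X_0$ is half the difference of a forward and a backward martingale with such jumps [19]. Burkholder's inequality bounds its $a$-th moment by $C_as^{a/2}$ for $s\ge g^2$.

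Started from any vertex $i$, the chain has density at most $Cs^{-A}$ at time $s$. Taking $a=4A$ gives $E_i|X_{2s}-X_s|\le Cs^{1/4}$. Summing over dyadic times yields
$$E_i|X_s-x_i|\le C(s^{1/4}+g).\tag{11}$$
For fixed $s$, (10) and convergence in $L^2$ give
$$e^{-s\mu_{n,l}}\phi_{n,l}(i)=E_i\phi_{n,l}(X_s)=E_i\phi_l(X_s)+o(1),$$
uniformly in $i$. Letting $s\to0$ and using (11) proves $\max_i|\phi_{n,l}(i)-\phi_l(x_i)|\to0$. Finally, (10) controls the tails of the kernel expansions uniformly. ∎

## 5 Convergence and computation of the ranking

Take $w=v=1$. Let $\phi$ be an eigenfunction of $\Delta$ with eigenvalue $\mu>0$. Fix an open interval around $\mu$, inside $(0,\mu+1)$, whose closure contains no other eigenvalue. Let $\phi_n$ be the projection of $(\phi(x_i))_{i\in\mathcal C}$ onto the eigenspaces of $\Delta_n$ with eigenvalues in this interval. By Theorem 4.3, $\phi_n\to\phi$ uniformly.

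**Proposition 5.1.** *In probability, $\ell_n(\phi_n)\to\mathcal E(u_*,\phi)$.*

### 5.1 The asymmetry of the arcs

Let $\Gamma$ consist of the positions and the multigraph with directions erased. For adjacent $i,j$, put $Y_{ij}=(\phi_n(j)-\phi_n(i))/g$ in $\mathcal C$, and $Y_{ij}=0$ outside $\mathcal C$.

For a pair joined by a single arc $e$, let $J_{ij}=J_e$ if $e=(i\to j)$, and $J_{ij}=-J_e$ otherwise. Both $Y_{ij}$ and $J_{ij}$ are functions of $\Gamma$. Put
$$\vartheta_{ij}=E[1_{i\to j}-1_{j\to i}\mid\Gamma],$$
which vanishes unless the pair is joined by a single arc.

Given $\Gamma$, the directions of single arcs are independent. So the conditional variance of $\ell_n(\phi_n)$ is at most $\mathcal E_n(\phi_n)/(ng^2)\to0$, and
$$\ell_n(\phi_n)=\frac1{2ng}\sum_{i\ne j}\vartheta_{ij}Y_{ij}+o_P(1).\tag{12}$$

Let $E^{x,z}$ denote expectation when $x_1=x$, $x_2=y=x+gz$, and a single arc is forced between vertices $1$ and $2$. For functions $F_{ij}$ of $\Gamma$ that respect relabeling,
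$$E\,\frac1{ng}\sum_{i\ne j}\vartheta_{ij}F_{ij}=\int E^{x,z}F_{12}\,d\nu_n,\tag{13}$$
where
$$d\nu_n=(n-1)g^{d-1}\bigl(q(x,y)-q(y,x)\bigr)p(x)p(y)\,dz\,dx .$$
The same identity holds with $|\vartheta_{ij}|$ and $|\nu_n|$. All quantities below are bounded by a power of $n$, so (13) lets us ignore the complement of the good event.

By (1), the $x$-marginal of $|\nu_n|$ has bounded density. In particular, boundary layers of width $O(g)$ have mass $o(1)$.

**Lemma 5.2.** *For smooth $f$, we have $\frac1{2ng}\sum_{i\ne j}\vartheta_{ij}\nabla f(x_i)\cdot J_{ij}\approx\mathcal E(u_*,f)$.*

*Proof.* By (L2), the variance is at most $C_m/(ng^2)\to0$. By (13), (L1) and Lemma 4.1(a), the mean is $\frac12\int\sigma_m\nabla f(x)\cdot z\,d\nu_n+o(1)$. We may replace $p(y)$ by $p(x)$ at a cost of $o(1)$.

For $x$ farther than $2g$ from $\partial D$, substitute $z'=z\,\varepsilon(x)/\varepsilon(x+gz)$. With $b=\nabla\log\varepsilon(x)$, we have $z'=z(1-g\,b\cdot z)+o(g)$ in $C^1$. Hence
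$$z\,dz=z'\bigl(1+(d+2)g\,b\cdot z'+o(g)\bigr)\,dz',$$
and therefore
$$\frac1g\int z\Bigl[h\Bigl(\frac{|z|}{\varepsilon(x)}\Bigr)-h\Bigl(\frac{|z|}{\varepsilon(x+gz)}\Bigr)\Bigr]dz\to-(d+2)\,b\,\varepsilon(x)^{d+2}\int h(|z|)z_1^2\,dz .$$
The mean thus tends to $\int\sigma_m\kappa s_h\varepsilon^2p\,\nabla u_*\cdot\nabla f\,dx$. Now let $m\to\infty$. ∎

The factor $\sigma_m$ is the same one that appeared in Proposition 4.2, which is why it cancels from the ranking.

### 5.2 The remainder

Fix a smooth $f$ with $\mathcal E(\phi-f)\le1$, and put $U_{ij}=Y_{ij}-\nabla f(x_i)\cdot J_{ij}$. Theorem 4.3 gives $\mathcal E_n(\phi_n)\to\mathcal E(\phi)$ and $\mathcal E_n(f^m,\phi_n)=\langle f^m,\Delta_n\phi_n\rangle\to\mathcal E(f,\phi)$. So $\mathcal E_n(\phi_n-f^m)\approx\mathcal E(\phi-f)$. By (8) and Cauchy–Schwarz,
$$\limsup_m\limsup_nE\,\frac1n\sum_{\text{single }i\to j}|U_{ij}|\wedge1\le C\,\mathcal E(\phi-f)^{1/2}.\tag{14}$$

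This controls typical arcs. When $h$ is an indicator, however, $\vartheta$ is carried by a fraction $O(g)$ of the arcs. The next two lemmas transfer (14) to those arcs. Their constants do not depend on $f$ or $m$.

**Lemma 5.3.** $\limsup_n\int E^{x,z}|U_{12}|^{4/3}\,d|\nu_n|\le C$.

*Proof.* The term $\nabla f\cdot J_{12}$ is handled by (L1), Lemma 4.1(a) and the bound on the marginal of $|\nu_n|$.

For $Y_{12}$, we may assume $1,2\in\mathcal C$. Let $G^-$ be the graph without these two vertices. It follows the same model with $n-2$ points, so we may assume that its good event holds too. Its giant component $\mathcal C^-$ is then contained in $\mathcal C$.

Let $\psi^1,\dots,\psi^N$ be the orthonormal eigenfunctions on $\mathcal C^-$ with eigenvalue at most $\mu+1$. By (10), their number and their sup norms are bounded. Extend each to $\mathcal C\setminus\mathcal C^-$ by a constant, namely its median on the cell containing $x$.

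By (10) again, $\phi_n$ is a bounded combination of boundedly many normalized eigenfunctions of $\Delta_n$. Let $\psi$ be one of them, with eigenvalue $\mu'\le\mu+1$. Let $\psi^-$ be the combination of the $\psi^s$ that equals, on $\mathcal C^-$, the orthogonal projection of $\psi$ onto their span. Put $\zeta=\psi-\psi^-$. The eigenvalue equation gives
$$\sum_{e=(i\to j)\text{ in }\mathcal C}\Bigl[(\mathsf B\psi)_e(\mathsf B\zeta)_e-\mu'g^2(\psi_i\zeta_i+\psi_j\zeta_j)\Bigr]=0 .$$
The arcs of $\mathcal C^-$ contribute a nonnegative amount, since on $\mathcal C^-$ the function $\zeta$ is the spectral part of $\psi$ above $\mu+1$. The set $E'$ of remaining arcs therefore contributes a nonpositive amount. As $\psi$ and $\zeta$ are bounded,
$$\sum_{e\in E'}(\mathsf B\psi)_e^2\le\sum_{e\in E'}(\mathsf B\psi^-)_e^2+Cg^2|E'|.\tag{15}$$

The set $E'$ consists of the arcs at $1$ and $2$ and the arcs in the small components of $G^-$ attached to them. On $E'$, the field $\mathsf B\psi^-$ vanishes except between $\{1,2\}$ and $\mathcal C^-$. For $l\in\mathcal C^-$, put
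$$W_l=1+g^{-1}\sum_s\bigl(|\psi_l^s-(\psi^s)^\circ(x_l)|+\omega_{Q(l)}(\psi^s)\bigr).$$
For any other vertex $l$ of $G^-$, let $W_l$ be the size of its component. Then (15) and Proposition 3.5 give $Y_{12}^2\le C(1+\sum_{l\sim\{1,2\}}W_l^2)$. Hence
$$|Y_{12}|^{4/3}\le C\Bigl(1+\sum_{l\sim\{1,2\}}W_l^{4/3}\Bigr).$$

The $W_l$ depend only on $G^-$ and its positions. Given these, $l$ is adjacent to $\{1,2\}$ with probability at most $CK^{-1}1_{|x_l-x|\le2g}$. Integrating in $x$ bounds the desired integral by $C+CE\frac1n\sum_lW_l^{4/3}$. This is bounded, by (5) and Lemma 3.3. ∎

**Lemma 5.4.** *For each small $\delta>0$,*
$$\limsup_m\limsup_n\int E^{x,z}\bigl[|U_{12}|\wedge1\bigr]\,d|\nu_n|\le C\delta+C_\delta\,\mathcal E(\phi-f)^{1/2}.$$

*Proof.* Discard the $x$ within $g$ of $\partial D$. For $|\nu_n|$-almost every $(x,z)$, the number $|z|/\varepsilon(x)$ is within $Cg$ of the essential support of $h$. That support is compact, so for large $n$,
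$$\int_{|z'-z|<\delta}h(|z'|/\varepsilon(x))\,dz'\ge c_\delta .$$
Draw $z'$ from the normalized integrand. This maps $|\nu_n|$ to a measure on pairs $(x,z')$ with density at most $C_\delta h(|z'|/\varepsilon(x))$. Up to constants, $h(|z'|/\varepsilon(x))$ is the density of a typical single arc. So (14) bounds the corresponding integral of $E^{x,z'}[|U_{12}|\wedge1]$ by $C_\delta\mathcal E(\phi-f)^{1/2}$ in the limit.

It remains to compare $z$ with $z'$. Move $x_2$ from $x+gz$ to $x+gz'$, keeping all other positions and the uniform variables that decide the arcs. By (1), the expected number of arcs that change is at most $C(\delta+g)$.

Suppose none changes. Then $\Delta_n$ is unchanged, and only one entry of the vector being projected moves. By (10), $Y_{12}$ changes by at most $C\deg_2/(ng)=o(1)$. The marks at vertex $2$ change by at most $\delta$ each, so by (7), $J_{12}$ changes by at most $\delta\sqrt{\deg_2}$. After integration, the total cost of the move is at most $C\delta+o(1)$. ∎

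*Proof of Proposition 5.1.* For $N\ge1$ we have $|U|\le N(|U|\wedge1)+N^{-1/3}|U|^{4/3}$. By (13) and Lemmas 5.3 and 5.4,
$$\limsup_m\limsup_nE\,\frac1{ng}\sum_{i\ne j}|\vartheta_{ij}U_{ij}|\le N\bigl(C\delta+C_\delta\mathcal E(\phi-f)^{1/2}\bigr)+CN^{-1/3}.$$
Let $f\to\phi$ in $H^1$, then $\delta\to0$, then $N\to\infty$. The claim follows from (12) and Lemma 5.2. ∎

*Proof of Theorem 2.1.* Choose $c_*$ so that $\int u_*\alpha(\lambda)p\,dx=0$. The normal equations say that $\langle\Delta_n\hat u,\cdot\rangle=\ell_n$.

Apply Proposition 5.1 to an orthonormal basis of an eigenspace of $\Delta$ with eigenvalue $\mu>0$. The corresponding $\phi_n$ form an asymptotically orthonormal basis of the discrete spectral subspace, and they converge uniformly. Since $\mathcal E(u_*,\phi)=\mu\langle u_*,\phi\rangle$, the projection of $\hat u$ onto that subspace converges uniformly to the projection of $u_*$. As $F_t$ is continuous with compact support,
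$$\max_{i\in\mathcal C}\bigl|(S_t\hat u)_i-F_t(\Delta/\mu_1)u_*(x_i)\bigr|\to0$$
for each fixed $t$.

It remains to check that
$$F_t(\Delta/\mu_1)\psi\to\psi\ \text{ uniformly as }t\to0,\qquad\text{for every }\psi\in C(\overline D).\tag{16}$$
The bounds (10) and (11) pass to the limiting heat kernel. By (11), the statement holds for $e^{-t\Delta/\mu_1}$. Moreover,
$$0\le e^{-t\mu}-F_t(\mu)\le e^{-1/(2t)}e^{-t\mu/2}.$$
By (10), the difference of the two operators has $L^2\to L^\infty$ norm at most $Ce^{-1/(2t)}t^{-A}\to0$. ∎

## 6 Density and distance recovery via heat kernels

We use Varadhan's formula for the Neumann heat kernel $H_s$ of $D$:
$$-4s\log H_s(x,y)\to d_D(x,y)^2\qquad\text{as }s\to0,\text{ uniformly on }\overline D\times\overline D.\tag{17}$$
Norris [20] proves this on compact subsets of $D\times D$. It extends to the boundary by the parabolic Harnack inequality for the Neumann problem [21]. That inequality shows that moving $x$ and $y$ by $\eta$, while increasing $s$ by a factor $1+\eta$, lowers $s\log H_s$ by at most $C\eta+o(1)$.

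*Proof of Theorem 2.2.* By Theorem 4.3 and (6), $S_t\deg^{-1}$ converges uniformly to $F_t(\Delta/\mu_1)$ applied to the function $(1-\xi)/\alpha(\lambda)=1/\Lambda(\lambda)$. By (16), $\hat\lambda_i-\lambda(x_i)\to0$ uniformly as $n\to\infty$, $t\to0$.

By Theorem 2.1, $\hat\varepsilon$ converges uniformly to a constant multiple of $\varepsilon$. Since $\lambda$ is proportional to $p\,\varepsilon^d$, the estimate $\hat p$ converges uniformly to a constant multiple of $p$.

The weights defining $\hat H_\tau$ therefore converge to functions $w,v$ for which $w\beta(\lambda)\varepsilon^2p$ and $v\alpha(\lambda)p$ are constant. For these weights, $\Delta/\mu_1$ is the nonnegative Neumann Laplacian divided by $\mu_D$. Theorem 4.3, applied along diagonal sequences in $(n,t)$, gives
$$\max_{i,j\in\mathcal C}\bigl|\hat H_\tau(i,j)-|D|\,H_{\tau/\mu_D}(x_i,x_j)\bigr|\to0\qquad\text{as }n\to\infty,\ t\to0.$$
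For fixed $\tau$ the limit is bounded away from zero. Take logarithms and apply (17). ∎

*Proof of Corollary 2.4.* By Chebyshev's inequality, $|E|/(n\rho K)$ converges in probability to a positive constant. So, with probability tending to one, $l$ takes one of two deterministic values. For either value, the thinned graph follows our model with sparsity factor $2^{-l}\rho$, and $2^{-l}\rho K\asymp N$. Along subsequences it satisfies $(\star)$ with $\kappa\ge cN>1/2$, so Theorem 2.2 applies.

Its giant component has at least $cK$ vertices in every cell. Given the positions and the thinned graph, each absent arc belongs to $G_n$ independently with probability at least $q(x_i,x_j)/2$. Every $x_i$ has a cell on which $q(x_i,\cdot)\ge c\rho$. So, except with probability $ne^{-c\rho K}+o(1)$, every vertex has an out-neighbor in that component. Neighbors are within distance $O(g)$, which proves the last claim. ∎

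## 7 Impossibility at and below the threshold

*Proof of Theorem 2.3.* Fix $i\ne j$ and let $T$ be the weak component of $i$. Let $\mathcal A_R$ be the event that $T$ is a tree with at most $R$ vertices, that $j\notin T$, and that each cell has at most $CK$ vertices outside $T$.

Fact (L1) does not require supercriticality, and $T_x$ is almost surely finite when $\kappa(x)\le1/2$. Hence
$$P(\kappa(x_i)\le1/2,\ \mathcal A_R^c)\to0\qquad\text{as }n\to\infty,\ R\to\infty.$$
When $\min\kappa>1/2$, Lemma 3.3 gives the same conclusion for $P(i\notin\mathcal C,\ \mathcal A_R^c)$.

Condition on $G_n$ and on the positions outside $T$. These determine $\mathcal A_R$ and $\tilde d_{ij}$, and on $\mathcal A_R$ they determine $x_j$. The positions in $T$ have conditional density proportional to
$$\prod_{l\in T}p(x_l)\prod_{l\to l'\text{ in }T}q(x_l,x_{l'})\prod_{\substack{l\not\to l'\\ \{l,l'\}\cap T\ne\emptyset}}\bigl(1-q(x_l,x_{l'})\bigr).$$
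On $\mathcal A_R$, the last product lies in $[e^{-CR},1]$. Both $n\int q(x,y)p(y)\,dy$ and $n\int q(y,x)p(y)\,dy$ lie in $[c,C]$ for all $x\in D$. Integrating out the leaves one at a time shows that the conditional density of $x_i$ is at most $C^R$. Therefore
$$P\bigl(\mathcal A_R,\ |\tilde d_{ij}-d_D(x_i,x_j)|\le\eta_n\bigr)\le C^R\sup_{y\in\overline D,\ s\in\mathbb R}\bigl|\{x\in D:|d_D(x,y)-s|\le\eta_n\}\bigr|.$$

Since $|\nabla_xd_D(x,y)|=1$ almost everywhere, the level sets of $d_D(\cdot,y)$ are null. By compactness and the continuity of $d_D$, the supremum tends to $0$. Sum over pairs, and let $n\to\infty$ and then $R\to\infty$. ∎

## 8 Conclusions

For isotropic graphs satisfying $(\star)$, the latent metric becomes recoverable as soon as the graph is everywhere supercritical. The directions of the arcs give the local scale through least-squares ranking. The degrees then give the density, and the explicit conductivity $\beta$ converts the graph Laplacian into the Euclidean one. None of these steps requires the kernel to be known.

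Several questions remain. Quantitative versions of Lemma 4.1 and Proposition 5.1 could give error rates and a data-driven choice of $t$ and $\tau$. Since $\beta(\lambda)\sim\frac23(\lambda-1)^3$, we expect those rates to deteriorate near the threshold. It would also be useful to treat lists of fixed length, where the arcs leaving a vertex are dependent. Our results suggest that two entries per list should suffice.
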